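# How Many Leaders Are Needed to Match the Coherence of a Leader-Free Consensus Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy first-order consensus network on a connected undirected graph, a single leader always gives a larger steady-state variance than no leader at all. We study how many noise-free leaders are needed to undo this loss, and we determine the worst-case order of this number in every minor-closed class of weighted graphs. On at most $n$ nodes, it is $\Theta(1)$, $\Theta(\log n)$, $\Theta(\log^2 n)$, or exactly $\lceil\sqrt n\rceil$. Paths, trees, planar graphs, and arbitrary graphs represent the four cases. Greedy selection achieves the first three orders, and the lower bounds hold with unit edge weights. The first three orders also hold for noise-corrupted leaders in large bounded-degree networks with unit weights and unit stubbornness.

## I. Introduction

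Consensus dynamics are a standard model for vehicle formations, sensor fusion, and the spread of opinions. When the agents are disturbed by noise, performance is measured by the *coherence*, the total steady-state variance of their errors. In a leader-free network, errors are taken relative to the network average, which drifts. In a leader-follower network, a few agents tie the network to an external signal, and errors are taken relative to that signal.

Patterson and Bamieh [2] showed that one noise-free leader never improves on the leader-free coherence. Patterson, Yi, and Zhang [1] used resistance distances to find optimal leaders in cycles, paths, and perfect trees. They also revisited this comparison and observed that, in a cycle with a fixed number of leaders, both coherences have order $n^2$. Their formula gives more: two well-placed leaders in a cycle achieve at most $(n^2-3)/24$, just below the leader-free value $(n^2-1)/24$.

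We ask how far this conclusion extends. The *break-even number* of a network is the least number of leaders whose coherence is at most the leader-free coherence. We construct trees in which it has order $\log n$, and planar graphs in which it has order $\log^2 n$. We then prove that both constructions have the largest possible order, even among weighted graphs of bounded treewidth and weighted graphs with an excluded minor, respectively. Together with a constant bound for bounded pathwidth and an exact bound for arbitrary graphs, this settles every minor-closed class.

Most work on leader selection compares one leader set with another. Fitch and Leonard [3] characterize optimal sets through centrality. Mahalanabis and Štefankovič [4] and Clark et al. [5] prove that coherence is supermodular and derive guarantees for greedy selection relative to the best set of the same size. These guarantees do not say when the leader-free value is reached. Tegling et al. [6] show that one leader can greatly slow a bounded-degree network, which is a related loss for the convergence rate. We know of no earlier bounds on the growth of the break-even number. Our bound for arbitrary graphs is a short application of volume sampling [7], [8], and most of the work lies in the other three cases.

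Section II gives the model and the main theorem. Section III relates the benefit of one more leader to the spectrum. Section IV treats each class of graphs, Section V considers noise-corrupted leaders, and Section VI concludes. Two longer proofs are in the appendices.

## II. System Model and Problem Formulation

Let $G=(V,E,W)$ be a connected undirected graph with $n\ge2$ nodes and positive edge weights $w_{uv}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and pseudoinverse $L^+$. We write $Q_D$ for the principal submatrix of $Q$ on $D$, and we pad inverses of submatrices with zeros.

### A. Coherence

Each follower obeys $\dot x_u=-\sum_v w_{uv}(x_u-x_v)+d_u$, where the $d_u$ are independent unit white noises. Noise-free leaders $S\neq\emptyset$ hold the reference value $0$. The coherences without and with leaders are [1], [2]
$$R_{LF}=\tfrac12\operatorname{tr}L^+,\qquad R_{NF}(S)=\tfrac12\operatorname{tr}L_{V\setminus S}^{-1}=\tfrac12\sum_u r(u,S),$$
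where $r(u,S)$ is the resistance distance from $u$ to $S$.

Define the *excess* $\Delta(S)=2(R_{NF}(S)-R_{LF})$. With $\Pi=I-\mathbf 1\mathbf 1^T/n$, we have $L^+=\Pi L_{V\setminus v}^{-1}\Pi$ for every node $v$. Hence
$$\Delta(\{v\})=\tfrac1n\mathbf 1^TL_{V\setminus v}^{-1}\mathbf 1=nL^+_{vv}>0.\tag{1}$$

### B. The Break-Even Number

The break-even number is
$$\beta(G)=\min\{|S|:S\ne\emptyset,\ \Delta(S)\le0\}.$$
A class of graphs is *minor-closed* if it is closed under deleting nodes, deleting edges, and contracting edges.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class that contains a graph with an edge. Let $B(n)$ be the largest value of $\beta(G)$ over connected graphs in $\mathcal G$ with $2$ to $n$ nodes and over all positive edge weights.*

1. *If $\mathcal G$ omits some forest, then $B(n)=\Theta(1)$.*
2. *If $\mathcal G$ contains all forests but omits some planar graph, then $B(n)=\Theta(\log n)$.*
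3. *If $\mathcal G$ contains all planar graphs but omits some graph, then $B(n)=\Theta(\log^2n)$.*
4. *If $\mathcal G$ contains all graphs, then $B(n)=\lceil\sqrt n\rceil$.*

*The implied constants depend only on $\mathcal G$. The same conclusions hold if all weights are required to equal $1$.*

## III. Relationship Between Leader Gains and the Spectrum

### A. The Gain of a Leader

A *grounded matrix* of $G$ is a positive definite matrix $Q=(L+\Lambda)_D$, where $\emptyset\ne D\subseteq V$ and $\Lambda$ is diagonal and nonnegative. Write $\Sigma=Q^{-1}$, and let $\tau_1\ge\tau_2\ge\cdots$ be its eigenvalues, with $\tau_i=0$ for $i>|D|$. The *gain* of $u\in D$ and the best gain are
$$g_Q(u)=\frac{\|\Sigma e_u\|^2}{\Sigma_{uu}},\qquad\gamma(Q)=\max_{u\in D}g_Q(u).$$
We use the supermodularity of [4], [5] in the following form.

**Lemma 2.** *Passing to a principal submatrix does not increase the gain of any remaining node. For $X\subseteq D$, the matrix $\Sigma-Q_{D\setminus X}^{-1}$ is positive semidefinite. Its trace is at most $\sum_{u\in X}g_Q(u)$, with equality if $|X|=1$.*

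*Proof.* A grounded matrix has nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Deleting $u$ subtracts $\Sigma e_ue_u^T\Sigma/\Sigma_{uu}$ from the inverse. This matrix is positive semidefinite, is entrywise nonnegative, and has trace $g_Q(u)$. In particular, entries of inverses only decrease under deletion.

If $w_u$ is the vector of edge weights at $u$, then
$$g_Q(u)=\Sigma_{uu}\big(1+\|Q_{D\setminus u}^{-1}w_u\|^2\big),$$
so gains only decrease as well. Now delete the nodes of $X$ one at a time. ∎

Suppose that $\Delta(S)\le0$ and $\emptyset\ne A\subsetneq V$. By Lemma 2,
$$0\ge\Delta(S\cup A)\ge\Delta(A)-|S|\,\gamma(L_{V\setminus A}).$$
This gives the inequality behind our two constructions:
$$\beta(G)\ge\Delta(A)\big/\gamma(L_{V\setminus A}).\tag{2}$$

### B. An Auxiliary Estimate

Consider a connected graph on at least two nodes, with positive edge weights and a positive probability vector $\mu$ on its nodes. Let $\mathcal E(f)=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2$, and set
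$$\sigma=\max_{\mathcal E(f)\le1}\operatorname{Var}_\mu f,\qquad H_v=\max_{\mathcal E(f)\le1}\big(f(v)-\mathbf E_\mu f\big)^2.$$
We call $\eta\ge1$ a *hub bound* for $G$ if $\min_vH_v\le\eta\sigma$ holds in every connected induced subgraph on at least two nodes, for all positive edge weights and all positive $\mu$.

**Lemma 3.** *If $G$ has treewidth at most $w$, then $6(w+1)$ is a hub bound. If $G$ has no $K_q$ minor, then $C_q\log n$ is a hub bound, where $C_q$ depends only on $q$.*

The proof is in Appendix A. For $G$ itself with uniform $\mu$, we have $\sigma=1/(n\lambda_2)$ and $H_v=L^+_{vv}$. By (1),
$$\min_v\Delta(\{v\})\le\eta/\lambda_2.\tag{3}$$

### C. Lower Bounds on the Best Gain

We now show that some leader has a large gain whenever $\tau_1$ is large. In both proofs we may assume that $D$ is connected. Indeed, restricting to a component that attains $\tau_1$ increases neither $\tau_2$ nor $\gamma$. We let $\phi>0$ be the unit eigenvector for $\tau_1$.

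**Lemma 4.** *If $\eta$ is a hub bound for $G$, then every grounded matrix satisfies*
$$\tau_1-\tau_2\le\eta\,\gamma(Q),\qquad\tau_1\le\eta\log_2(2|D|)\,\gamma(Q).$$

*Proof.* If $|D|=1$, then $\gamma(Q)=\tau_1$ and both claims hold. Otherwise, let $\phi_1=\phi,\phi_2,\dots$ be orthonormal eigenvectors of $Q$, with eigenvalues $\nu_i=1/\tau_i$.

We apply the ground-state transform. Give the subgraph on $D$ the weights $w_{uv}\phi(u)\phi(v)$ and the measure $\mu=\phi^2$. Its energy is
$$\mathcal E(f)=(\phi f)^T(Q-\nu_1I)(\phi f),$$
where $\phi f$ is the entrywise product. The functions $\psi_i=\phi_i/\phi$ are orthonormal for $\mu$ and diagonalize $\mathcal E$. Therefore
$$\sigma=\frac1{\nu_2-\nu_1}=\frac{\tau_1\tau_2}{\tau_1-\tau_2},\qquad H_v=\sum_{i\ge2}\frac{\psi_i(v)^2}{\nu_i-\nu_1}.$$
Choose $v$ with $H_v\le\eta\sigma$. Then
$$\frac{\Sigma_{vv}}{\phi(v)^2}=\tau_1+\sum_{i\ge2}\frac{\psi_i(v)^2}{\nu_i}\le\tau_1+\eta\sigma\le\frac{\eta\tau_1^2}{\tau_1-\tau_2}.$$
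Since $\|\Sigma e_v\|^2\ge\tau_1^2\phi(v)^2$, the first claim follows.

The vector $\phi_2$ takes both signs. Write $\phi_2=y-z$, with $y,z\ge0$ of disjoint support, and choose its sign so that the support $D'$ of $y$ has $|D'|\le|D|/2$. Then
$$y^TQy=\nu_2\|y\|^2+y^TQz\le\nu_2\|y\|^2,$$
so $\tau_1(Q_{D'})\ge\tau_2(Q)$. The first claim now gives $\tau_1(Q)\le\tau_1(Q_{D'})+\eta\gamma(Q)$. As $\gamma(Q_{D'})\le\gamma(Q)$, the second claim follows by induction on $|D|$. ∎

For bounded pathwidth, the logarithm can be removed. The next lemma is in the spirit of Muckenhoupt's criterion on a line [9] and of the bound on an $H_\infty$ norm by Hankel singular values [10].

**Lemma 5.** *If $G$ has pathwidth at most $p$, then every grounded matrix satisfies $\tau_1\le\pi(p+1)\gamma(Q)$.*

*Proof.* Take a path decomposition of the subgraph on $D$ with bags of size at most $p+1$. Number the nodes in order of first appearance, and let $X_m$ be the first bag containing node $m$. Every path from a node $i\le m$ to a node $j\ge m$ meets $X_m$. Thus
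$$M_m=\Sigma-Q_{D\setminus X_m}^{-1}$$
agrees with $\Sigma$ at all entries $(i,j)$ with $i\le m\le j$. By Lemma 2, $M_m$ is positive semidefinite and has trace at most $(p+1)\gamma(Q)$.

Divide $[0,1]$ into consecutive intervals $I_i$ of length $\phi(i)^2$. Define $F(s,t)=\Sigma_{ij}/(\phi(i)\phi(j))$ on $I_i\times I_j$. Then
$$\tau_1=2\iint_{s<t}F(s,t)\,ds\,dt=2\int_0^1\left(\iint_{s<x<t}\frac{F(s,t)}{t-s}\,ds\,dt\right)dx.$$

Fix $x\in I_m$ and write $M_m=\sum_a y_ay_a^T$. Let $f_a$ equal $y_a(i)/\phi(i)$ on $I_i$, so that $\|f_a\|_{L^2}=\|y_a\|$. For $s<x<t$, we have $F(s,t)=\sum_af_a(s)f_a(t)$.

Hilbert's inequality states that the kernel $1/(s+t)$ has norm $\pi$ on $L^2(0,\infty)$. Since $t-s=(t-x)+(x-s)$, the inner integral is at most
$$\pi\sum_a\|f_a1_{[0,x]}\|\,\|f_a1_{[x,1]}\|\le\frac\pi2\operatorname{tr}M_m.$$
Integrating over $x$ proves the lemma. ∎

## IV. Leader Selection Analysis

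### A. Greedy Selection

Greedy selection starts with the best single leader and repeatedly adds the node that lowers the coherence most.

**Theorem 6.** *For any positive edge weights, greedy selection reaches $R_{NF}(S)\le R_{LF}$ with*

1. *$O(p\log(p+1))$ leaders if $G$ has pathwidth $p$;*
2. *$O(w\log n)$ leaders if $G$ has treewidth $w$;*
3. *$O_q(\log^2n)$ leaders if $G$ has no $K_q$ minor.*

*Proof.* Let $\eta$ be a hub bound, and suppose that $\tau_1\le K\gamma(Q)$ for all grounded matrices. We show that
$$k_0=3+\eta\ln\eta+4K\tag{4}$$
leaders suffice. The three claims then follow from Lemmas 3–5, since treewidth is at most pathwidth and less than $n$.

Put $\tau=1/\lambda_2$, and let $\Delta_k$ be the excess of the first $k$ greedy leaders. By (3), $\Delta_1\le\eta\tau$. Consider a step with $\Delta_k>0$, and let $Q$ be the current follower matrix. Then
$$\Delta_k-\Delta_{k+1}=\gamma(Q)\ge\max\{(\tau_1-\tau_2)/\eta,\ \tau_1/K\}.\tag{5}$$
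Eigenvalue interlacing gives $\tau_i\le1/\lambda_i$ for $2\le i\le n$. Hence
$$\tau_2\le\tau,\qquad\Delta_k\le\tau_1+\tau_2-\tau.\tag{6}$$

It follows from (6) that $\tau_1-\tau_2\ge\Delta_k-\tau$. By (5),
$$\Delta_{k+1}-\tau\le(1-1/\eta)(\Delta_k-\tau).$$
The excess is therefore at most $2\tau$ within $\lceil\eta\ln\eta\rceil$ steps.

As long as $\Delta_k>0$, (6) also gives $\tau_1>\tau/2$. By (5), each such step lowers the excess by more than $\tau/(2K)$. At most $\lceil4K\rceil$ further steps are needed. ∎

### B. A Lower Bound for Trees

The example is a perfect binary tree whose edge lengths double at each level.

**Theorem 7.** *Take a perfect binary tree of height $h\ge2$, and replace each edge into level $j$ by a path of $2^{j-1}$ unit-weight edges. The resulting tree has $n=(2\cdot4^h+1)/3$ nodes and $\beta\ge(h-1)/9$.*

*Proof.* Let $o$ be the root and $\Sigma=L_{V\setminus o}^{-1}$. The entry $\Sigma_{uv}$ counts the edges shared by the paths from $o$ to $u$ and to $v$.

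Let $m_e$ be the number of nodes below edge $e$. The paths into level $j$ contain $2^{2j-1}$ edges. Each has $m_e\le2^{-j}n$, by symmetry. If $j<h$, counting the nodes on the last-level paths gives $m_e\ge2^{-j}4^h/2\ge\frac23\,2^{-j}n$. By (1),
$$\Delta(\{o\})=\frac1n\sum_em_e^2\ge\frac29(h-1)n.$$

Let $u$ have depth $d\ge1$, and let $m_t$ be the value of $m_e$ for the $t$-th edge on its path from $o$. If this edge lies on a path into level $j$, then $t<2^j$. Hence the gain of $u$ is
$$\frac1d\sum_v\Sigma_{uv}^2=\frac1d\sum_{t=1}^d(2t-1)m_t\le2n.$$
Now apply (2) with $A=\{o\}$. ∎

### C. A Lower Bound for Planar Graphs

In the tree above, each of the $h$ scales adds to the excess, while one leader recovers only about one scale's worth. In a two-dimensional grid, a leader is weakened by a further logarithm, because of the resistance around a single node. The following graph combines the two effects.

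Let $N=4^h$. We construct $G_h$ with unit weights in three steps.

1. Take a perfect binary tree of height $2h$, with root $o$ and node set $A$. Label its leaves from left to right by $x\in\mathbb Z_N$.
2. Attach to each leaf $x$ a *spoke*, which is a path of length $(h+1)N$. Let $(t,x)$ be its node at distance $t$ from the leaf. For $0\le j<h$, *band $j$* consists of the radii $(j+1)N<t\le(j+2)N$.
3. For each $t$ in band $j$ that is divisible by $2^j$, form *ring $t$* by joining every $(t,x)$ to $(t,x+1)$ with a new path of length $2^j$.

Drawing the tree inside concentric rings shows that $G_h$ is planar. Its maximum degree is $4$, and $N^2\le n\le2(h+1)N^2$.

**Lemma 8.** *In $G_h$, we have $\gamma(L_{V\setminus A})=O(N^2)$ and $\Delta(A)\ge h^2N^2/8-O(hN^2)$, with absolute implied constants.*

The proof is in Appendix B. Since $h=\Theta(\log n)$, inequality (2) gives the following theorem.

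**Theorem 9.** *The planar graphs $G_h$ satisfy $\beta(G_h)=\Omega(\log^2n)$.*

### D. Arbitrary Graphs

**Theorem 10.** *For every connected weighted graph and every $1\le k\le n$,*
$$\min_{|S|=k}R_{NF}(S)\le\frac{(k+1)(n-k)}{k(n-1)}\,R_{LF}.$$
*Equality holds for the complete graph with unit weights.*

*Proof.* The case $k=n$ is trivial, so let $k<n$. Set $Z_k=\sum_{|S|=k}\det L_{V\setminus S}$, with $Z_n=1$. As in [7], [8], sample a $k$-set $S$ with probability $\det L_{V\setminus S}/Z_k$. By Cramer's rule,
$$\mathbf E\operatorname{tr}L_{V\setminus S}^{-1}=(k+1)Z_{k+1}/Z_k.$$
Let $s_j$ be the $j$-th elementary symmetric polynomial in $1/\lambda_2,\dots,1/\lambda_n$. The characteristic polynomial of $L$ gives $Z_k=\lambda_2\cdots\lambda_n\,s_{k-1}$. Newton's inequalities give
$$\frac{s_k}{s_{k-1}}\le\frac{n-k}{k(n-1)}\,s_1.$$
Since $s_1=2R_{LF}$, the bound follows.

For the complete graph, $L_{V\setminus S}$ has eigenvalue $k$ once and eigenvalue $n$ with multiplicity $n-k-1$, while $s_1=(n-1)/n$. This gives equality. ∎

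*Proof of Theorem 1.* The factor in Theorem 10 is at most $1$ exactly when $k^2\ge n$, which proves case 4.

Graphs that exclude a fixed forest as a minor have bounded pathwidth [11]. Graphs that exclude a fixed planar minor have bounded treewidth [12]. Every proper minor-closed class excludes some $K_q$. Theorem 6 therefore gives the upper bounds in cases 1–3. The lower bounds follow from (1) and Theorems 7 and 9, taking the largest example with at most $n$ nodes. ∎

## V. Comparison to Noise-Corrupted Leaders

A noise-corrupted leader $u$ follows the follower dynamics with the extra term $-\kappa_ux_u$, where $\kappa_u$ is its stubbornness. In this section, all edge weights and all $\kappa_u$ equal $1$. The coherence is
$$R_{NC}(S)=\tfrac12\operatorname{tr}(L+D_S)^{-1},$$
where $D_S$ is the diagonal indicator matrix of $S$. By [1], the diagonal entries of this inverse are resistance distances to an extra node joined to every leader. In particular, $R_{NC}(S)\ge R_{NF}(S)$.

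**Theorem 11.** *Fix $d\ge4$ and a class $\mathcal G$ in case 1, 2, or 3 of Theorem 1. Let $G\in\mathcal G$ be connected, with maximum degree at most $d$ and with $n$ sufficiently large. Greedy selection reaches $R_{NC}(S)\le R_{LF}$ with $O(1)$, $O(\log n)$, or $O(\log^2n)$ leaders, respectively. The constants depend only on $\mathcal G$ and $d$, and no selection rule improves these worst-case orders.*

*Proof.* Theorems 7 and 9 give the lower bounds. For the upper bounds, let $\emptyset\ne S\ne V$, $Q=L+D_S$, and $c=3(d+1)^3$. Making $b\notin S$ a leader lowers $\operatorname{tr}\Sigma$ by $\|\Sigma e_b\|^2/(1+\Sigma_{bb})$. We claim that some $b$ achieves at least $\gamma(Q)/c$.

Every node satisfies $\Sigma_{uu}\ge1/Q_{uu}\ge1/(d+1)$. This proves the claim when $\gamma(Q)$ is attained outside $S$.

Otherwise, let $b$ maximize $m=\|\Sigma e_b\|$ among followers adjacent to $S$, and let $v$ maximize $M=\|\Sigma e_v\|$ within $S$. The identity
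$$(\deg v+1)\,\Sigma e_v=e_v+\sum_{y\sim v}\Sigma e_y$$
gives $M\le\max\{1,m\}\le(d+1)m$. Hence $\gamma(Q)\le(d+1)^3m^2$. Also, $\Sigma_{bb}\le2$, since $b$ is two edges from the extra node. Thus $b$ achieves at least $m^2/3\ge\gamma(Q)/c$.

For one leader, $2(R_{NC}(\{v\})-R_{LF})=\Delta(\{v\})+n$. The Cauchy–Schwarz inequality gives $L^+_{vv}\ge(1-1/n)^2/d$, so $n\le4d\,\Delta(\{v\})$. By (3), the initial excess is at most $c\eta/\lambda_2$.

Finally, (6) remains valid because $Q\succeq L$. The proof of Theorem 6 now applies with $c\eta$ and $cK$ in place of $\eta$ and $K$. For large $n$, the resulting bound (4) is less than $n$, so a follower is available at every step. ∎

## VI. Conclusion

Two leaders restore the leader-free coherence of a cycle. Among minor-closed classes, a bounded number of noise-free leaders does so precisely when pathwidth is bounded. Beyond that point, the only worst-case orders are $\log n$, $\log^2n$, and $\sqrt n$. The leading constants for trees and planar graphs, and the best dependence on pathwidth and treewidth, remain open.

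## Appendix A: Proof of Lemma 3

Both hypotheses pass to subgraphs. Fix a connected induced subgraph on $m\le n$ nodes, together with its weights and $\mu$.

### A. Bounded Treewidth

Some bag $X$ of a tree decomposition has $|X|\le w+1$ and leaves only components of $\mu$-mass at most $1/2$. For each $v\in X$, choose $f_v$ with mean zero, $f_v(v)=1$, and $\mathcal E(f_v)=1/H_v$. Put
$$a=\sum_{v\in X}1/H_v,\qquad F=\min\{1,\max_{v\in X}|f_v|\}.$$
Then $\mathcal E(F)\le a$ and $\|F\|_\mu^2\le\sigma a$.

A function $g$ supported on mass at most $1/2$ satisfies $\|g\|_\mu^2\le2\operatorname{Var}_\mu g\le2\sigma\mathcal E(g)$. The function $1-F$ vanishes on $X$. Applying this bound to its restriction to each component, and adding, gives $\|1-F\|_\mu^2\le2\sigma a$.

Hence $1\le(1+\sqrt2)\sqrt{\sigma a}$, and some $v\in X$ has $H_v\le6(w+1)\sigma$.

### B. An Excluded Minor

Step 1 follows the flow method of Biswal, Lee, and Rao [13], including their use of an embedding due to Rabinovich. Step 2 uses the subdivision argument of Korhonen and Lokshtanov [14].

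We need the decomposition theorem of Klein, Plotkin, and Rao [15]; see also [13, Sec. 4]. It provides $\alpha=\alpha(q)\ge1$ with the following property. For every connected $K_q$-minor-free graph with positive edge lengths and every $\delta>0$, there is a random partition of the nodes into parts of diameter at most $\delta$. With probability at least $1/2$, any given node is at distance at least $\delta/\alpha$ from all other parts. Distances are measured in the whole graph.

*Step 1: A random path with small congestion.* Consider random simple paths whose first and last nodes are independent with law $\mu$. Single-node paths are allowed. Let $p_e$ be the probability of using edge $e$, and choose a distribution that minimizes $C=\sum_ep_e^2/w_e$.

By optimality, every path in the support is a shortest path for the lengths $p_e/w_e$. These lengths are positive. Indeed, an unused edge would be shorter than the paths used between its ends. The mean distance between two $\mu$-samples is therefore $C$, and every 1-Lipschitz function has $\mathcal E(f)\le C$.

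We claim that some 1-Lipschitz $f$ has variance at least $C^2/(512\alpha^2)$. First suppose that a set of diameter at most $C/4$ has mass at least $1/2$, and let $f$ be the distance to it. The triangle inequality gives $\mathbf E_\mu f\ge3C/8$, so $\operatorname{Var}_\mu f\ge\frac12(3C/8)^2$.

Otherwise, take the random partition with $\delta=C/4$. Every part has mass less than $1/2$. Give each part an independent fair bit, and let $f(u)$ be the bit of $u$'s part times the distance from $u$ to the other parts. This function is 1-Lipschitz. For independent $\mu$-samples $u,v$, with probability at least $1/16$, we have $f(u)\ge C/(4\alpha)$ and $f(v)=0$. The expected variance is thus at least $C^2/(512\alpha^2)$, proving the claim.

Since $\operatorname{Var}_\mu f\le\sigma C$, we obtain
$$C\le512\alpha^2\sigma.\tag{7}$$

*Step 2: Independent paths often meet.* Subdivide every edge of $K_q$ twice. Map the resulting nodes to independent $\mu$-samples. Given these samples, map the edges independently to paths from Step 1 with the required ends.

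Suppose that edges without a common end always receive node-disjoint paths. The unions of the paths at the $q$ original nodes are then disjoint connected sets. Each middle path joins two of these sets, and it avoids the other sets and the other middle paths. This produces a $K_q$ minor, a contradiction.

So some such pair of paths always meets. There are at most $2q^4$ pairs, and each consists of two independent samples from Step 1. Two independent samples therefore meet with probability at least $4\epsilon$, where $\epsilon=1/(8q^4)$.

*Step 3: Pruning.* Represent the path distribution as $P(s)$, with $s$ uniform on $[0,1]$ and with one interval for each path. Call $s,s'$ *partners* if their paths meet. For such a pair, fix a common node $z(s,s')=z(s',s)$ that depends only on the two paths.

Remove all paths that use an edge with $p_e<\epsilon/m^2$. They have total measure at most $\epsilon/2$, so this removes partner pairs of measure at most $\epsilon$. Next, repeatedly remove any path whose remaining partners have measure less than $\epsilon$. This removes pairs of total measure at most $2\epsilon$.

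The symmetric set $J$ of surviving pairs has measure at least $\epsilon$. Every surviving $s$ has surviving partners of measure at least $\epsilon$.

*Step 4: Spreading out from one node.* Let $T=\lceil2\log_2m\rceil$, and draw $(s_0,s_1)$ uniformly from $J$. For $t=1,\dots,T$, do the following.

- Order the surviving partners of $s_t$ by the position of their meeting node along $P(s_t)$, breaking ties by their order in $[0,1]$.
- Divide them into $2^{T-t}$ consecutive blocks of equal measure.
- Draw $s_{t+1}$ uniformly from the block that contains $s_{t-1}$.

By induction, each pair $(s_t,s_{t+1})$ is uniform on $J$. In particular, $s_t$ has density at most $1/\epsilon$.

For $1\le t\le T$, let $W_t$ be the part of $P(s_t)$ from $z(s_{t-1},s_t)$ to $z(s_t,s_{t+1})$. Let $W_{T+1}$ continue along $P(s_{T+1})$ to its first node $Z$. These pieces form a walk from $v=z(s_0,s_1)$ to $Z$.

Put $y_t(e)=\Pr(e\in W_t\mid s_0,s_1)$. For $1\le t\le T+1$, we claim that
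$$y_t(e)\le2^{T-t+1}p_e/\epsilon,\qquad\mathbf E\,y_t(e)\le2^{t-T}p_e/\epsilon.\tag{8}$$
For $t\ge2$, the first bound holds because $s_t$ is drawn from a block of measure at least $\epsilon2^{t-T-1}$. For $t=1$, it holds because every edge on a surviving path has $2^Tp_e\ge\epsilon$.

For the second bound, $P(s_t)$ contains $e$ with probability at most $p_e/\epsilon$. This settles $t=T+1$. If $t\le T$, then $e\in W_t$ also requires the block of $s_{t-1}$ to have meeting nodes on both sides of $e$. Given $s_t$, at most one block does, and $s_{t-1}$ lies in it with probability $2^{t-T}$.

By (8), $\mathbf E[y_t(e)y_{t'}(e)]\le2^{t-t'+1}p_e^2/\epsilon^2$ for $t\le t'$. Thus $y=\sum_ty_t$ satisfies
$$\mathbf E\sum_ey(e)^2/w_e\le8(T+1)C/\epsilon^2.$$
Fix $(s_0,s_1)$ for which the sum is at most this bound. This fixes $v$. The conditional law of $Z$ is at most $\mu/\epsilon$, since $s_{T+1}$ has conditional density at most $1/\epsilon$.

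Let $\mathcal E(f)\le1$. Summing differences along the walk and using Cauchy–Schwarz, we get
$$|f(v)-\mathbf E_\mu f|\le|f(v)-\mathbf Ef(Z)|+|\mathbf Ef(Z)-\mathbf E_\mu f|\le\frac{\sqrt{8(T+1)C}}{\epsilon}+\sqrt{\frac\sigma\epsilon}.$$
Together with (7), this gives $H_v\le C_q\sigma\log n$. ∎

## Appendix B: Proof of Lemma 8

Let $\Sigma=L_{V\setminus A}^{-1}$. A *junction* is a node $(t,x)$ on a ring. The junctions divide the spokes and rings into paths, which we call *segments*. The innermost segments have length $N+1$. For a junction $u$, the potential $\Sigma e_u$ is affine on every segment.

### A. A Bound on Each Ring

Replace each segment by one resistor. The resulting grounded network is invariant under rotation, so the Fourier transform in $x$ gives
$$\Sigma_{(t,x),(t',x')}=\frac1N\sum_{-N/2<\xi\le N/2}\Gamma_\xi(t,t')\,e^{2\pi\mathrm i\xi(x-x')/N}.$$
Here $\Gamma_\xi$ is the inverse grounded Laplacian of a single spoke, grounded at $t=0$. In this spoke, each junction in band $j$ has an additional conductance to ground equal to
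$$2^{-j}\cdot4\sin^2(\pi\xi/N)\ge2^{-j}\cdot16\xi^2/N^2.$$
The maximum principle gives $0\le\Gamma_\xi(t,t')\le\Gamma_\xi(t,t)$.

Fix a ring $t$ in band $j$. We have $\Gamma_0(t,t)=t\le(j+2)N$. For $2^a\le|\xi|<2^{a+1}$, we bound $\Gamma_\xi(t,t)$ by the energy of a unit flow from $t$ to ground.

- If $a\le j$, send the flow to ground in equal parts through the $N2^{-a}$ junctions of band $a$. The spoke contributes at most $(j-a+1)N$, and the ground edges contribute at most $N/16$. Hence $\Gamma_\xi(t,t)\le(j-a+2)N$.
- If $a>j$, use $N2^{-a}$ consecutive junctions of band $j$ that include $t$. The two contributions are at most $2^{j-a}N$ and $2^{j-a}N/16$. Hence $\Gamma_\xi(t,t)\le2^{j-a+1}N$.

At most $2^{a+1}$ frequencies correspond to each $a$. By Parseval's identity, for every ring $t'$,
$$\sum_{x'}\Sigma_{(t,x),(t',x')}^2\le N\Big[(j+2)^2+\sum_{a\le j}2^{a+1}(j-a+2)^2+\sum_{a>j}2^{a+1}4^{j-a+1}\Big]\le57\cdot2^jN.\tag{9}$$
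The three terms in brackets are at most $5\cdot2^j$, $44\cdot2^j$, and $8\cdot2^j$. By rotation invariance, (9) also holds when we sum over $x$ with $x'$ fixed.

### B. The Gains

Let $u$ be a junction in band $j$. On a segment of length $\ell$, an affine function with end values $a,b$ has sum of squares at most $\ell(a^2+b^2)$. One spoke and one segment of each ring have total length $(2h+1)N$. Therefore (9) gives
$$\|\Sigma e_u\|^2\le114(2h+1)\,2^jN^2.$$

To bound $\Sigma_{uu}=r(u,A)$ from below, view the network as a subgraph of a cylindrical grid. Its rows are the radii $0,\dots,N$, followed by the rings. For $0\le\rho<2^h$, at most $8\rho+4$ resistors leave the square of grid radius $\rho$ around $u$. These cutsets are disjoint and separate $u$ from $A$.

Every band has at least $2^{h+1}$ rings, so all these resistors have resistance at least $2^{j-1}$. The Nash-Williams inequality bounds $r(u,A)$ below by the sum of the reciprocal conductances of the cutsets:
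$$\Sigma_{uu}\ge\sum_{\rho<2^h}\frac{2^{j-1}}{8\rho+4}\ge2^{j-4}h\ln2.$$
Hence every junction has gain $O(N^2)$.

Any other follower lies inside a segment of length $\ell\le N+1$. Its gain is at most the reduction obtained by grounding the whole segment. By Lemma 2, grounding the two ends reduces the trace by $O(N^2)$. Grounding the interior then reduces it by $\sum_{i=1}^{\ell-1}i(\ell-i)/\ell=(\ell^2-1)/6$, as computed in [1]. This proves the first claim.

### C. The Excess

Let $f$ equal $0$ on $A$ and $t$ at $(t,x)$, and let it be constant on each ring. Then $f^TLf=(h+1)N^2$ and $\mathbf 1^Tf\ge(h+1)^2N^3/2$. By (1) and Cauchy–Schwarz,
$$\Delta(\{o\})\ge\frac{(\mathbf 1^Tf)^2}{n\,f^TLf}\ge\frac{(h+1)^2N^2}8.$$

It remains to compare $\{o\}$ with $A$. For $u\notin A$, let $y_x\ge0$ be the current entering leaf $x$ in the unit electrical flow from $u$ to $A$. Extend this flow through the tree to $o$. The edges into level $i$ contribute energy at most $\min\{1,N2^{-i}\|y\|^2\}$. Hence
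$$r(u,o)-r(u,A)\le\min\{2h,\ N\|y\|^2\}.$$
The bound $2h$ also holds for $u\in A$.

If $u$ is a junction, then $y_x=\Sigma_{(N+1,x),u}/(N+1)$. Inequality (9) with $j=0$ gives $N\|y\|^2\le57$. The same holds on a segment between two junctions, where $y$ is a convex combination of its values at the ends. At most $2N^2$ nodes remain, so
$$\Delta(\{o\})-\Delta(A)\le57n+4hN^2=O(hN^2).$$
This proves the second claim. ∎
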